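# Combining a bounded number of minimum mean cycles can destroy convergence

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gauthier and Desrosiers (2021) suggest accelerating the minimum mean cycle-canceling algorithm by generating several cycles on one residual problem and combining them in a Dantzig–Wolfe master problem. We study the version that generates a fixed number $p$ of cycles, moves to the optimum of the master, and restarts with an empty master. It is finite for $p=1$ and when $p$ is unlimited. We show that it can fail for every value in between. For each $p\ge3$, there is a minimum cost circulation problem with integer data on which every execution from the zero flow is infinite and converges to a non-optimal flow. For $p=2$, the same happens on a three-row linear program with integer data and on a network with irrational capacities. On integer networks, the case $p=2$ is finite if the master returns basic solutions, but it is not strongly polynomial. A restriction on the variables offered to the pricing problem restores the usual iteration bound for every $p$.

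**Keywords:** Linear program, network flow problem, minimum mean cycle, Dantzig–Wolfe decomposition, non-convergence

## Introduction

The *minimum mean cycle-canceling algorithm* (MMCC) of Goldberg and Tarjan (1989) is strongly polynomial on networks. On linear programs it is finite, with a number of iterations bounded in terms of the constraint matrix (De Loera et al., 2015; Gauthier and Desrosiers, 2021; Ekbatani et al., 2021). It is also slow in practice. Gauthier and Desrosiers (2021, Section 4) therefore suggest finding several cycles on the same residual problem, combining them in a restricted master problem, and using its dual values to price further cycles. They leave the number of cycles unspecified and make no claim on convergence.

We ask whether this acceleration is safe. Let MMCC($p$) generate $p$ cycles per residual problem. For $p=1$ it is MMCC, and without a limit on $p$ it is the finite algorithm of Dantzig and Wolfe (1960). Moreover, each round gains at least as much as an MMCC iteration from the same point. Nevertheless, for every fixed $p\ge2$, MMCC($p$) can converge to a non-optimal solution. For $p\ge3$, this occurs on networks with integer data.

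The closest earlier results concern algorithms that use one path or cycle at a time. Ford and Fulkerson (1962) and Zwick (1995) obtain infinite sequences of augmentations from irrational capacities and badly chosen paths. We borrow their idea of residual capacities that reappear at a smaller scale. Queyranne (1980) and McCormick and Shioura (2000) show that two weakly polynomial selection rules are not strongly polynomial, although both rules converge to the optimal value. No algorithm that saturates one negative cycle at a time can run forever on an integer network. Our examples for $p\ge3$ need neither irrational data nor adversarial choices. Their behavior resembles the jamming of feasible direction methods in nonlinear programming (Wolfe, 1972). Lower bounds for Dantzig–Wolfe-type and related algorithms, such as those of Klein and Young (2015) and Zhang and Sandholm (2024), concern the speed of convergence rather than its failure.

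Section 1 defines the algorithm and Section 2 shows the failure on a small linear program. Section 3 constructs the networks. Section 4 identifies cases that remain safe and gives a safeguard, and Section 5 lists open questions.

## 1 Algorithm

Consider a feasible linear program with $n$ variables and finite upper bounds:
$$z^\star=\min\{\mathbf c^\intercal\mathbf x \mid \mathbf{Ax}=\mathbf b,\ \mathbf 0\le\mathbf x\le\mathbf u\}.\tag{1}$$

### 1.1 Residual problem

At a feasible solution $\mathbf x$, each $x_j$ gives rise to two variables:

- the forward variable $y_j$, with column $\mathbf k_j=\mathbf a_j$, cost $d_j=c_j$, and capacity $r_j=u_j-x_j$;
- the backward variable $y_{j+n}$, with column $\mathbf k_{j+n}=-\mathbf a_j$, cost $d_{j+n}=-c_j$, and capacity $r_{j+n}=x_j$.

The *residual variables* are indexed by $J(\mathbf x)=\{j\mid r_j>0\}$. A *cycle* is an extreme ray of the cone of non-negative vectors supported on $J(\mathbf x)$ with $\sum_j\mathbf k_jy_j=\mathbf 0$. Every vector of this cone is a non-negative combination of cycles contained in its support. On a network, cycles are the simple directed cycles of the residual network. The *profit* of a cycle is the negative of its cost.

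### 1.2 Pricing and master problems

Given prices $\boldsymbol\sigma\ge\mathbf 0$ on the residual capacities, the pricing problem is
$$\min\Big\{\sum_{j\in J(\mathbf x)}(d_j+\sigma_j)y_j \ \Big|\ \sum_{j\in J(\mathbf x)}\mathbf k_jy_j=\mathbf 0,\ \sum_{j\in J(\mathbf x)}y_j=1,\ \mathbf y\ge\mathbf 0\Big\}.\tag{2}$$
For $\boldsymbol\sigma=\mathbf 0$, it is the pricing problem of MMCC, and we denote its value by $\mu(\mathbf x)$. An optimal solution of negative value never uses both directions of a variable, since canceling them and normalizing again would improve it.

Given cycles $\mathbf y^1,\dots,\mathbf y^\ell$, the restricted master problem is
$$\min\Big\{\sum_{i=1}^\ell(\mathbf d^\intercal\mathbf y^i)\,\theta_i\ \Big|\ \sum_{i=1}^\ell y^i_j\,\theta_i\le r_j\ \ \forall j\in J(\mathbf x),\ \ \boldsymbol\theta\ge\mathbf 0\Big\}.\tag{3}$$
Its optimal dual values, taken non-negative, are the next prices $\boldsymbol\sigma$. They do not depend on the scaling of the cycles. On networks, we use 0–1 incidence vectors in (3).

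### 1.3 Solution process

A *round* of MMCC($p$) starts from a feasible $\mathbf x$, an empty master, and $\boldsymbol\sigma=\mathbf 0$.

- Repeat $p$ times: add to (3) a cycle that is optimal in (2), solve (3), and update $\boldsymbol\sigma$.
- With $\mathbf y=\sum_i\theta_i\mathbf y^i$, replace each $x_j$ by $x_j+y_j-y_{j+n}$.

If (2) ever has no solution of negative value, then $\boldsymbol\sigma$ is dual feasible for the master containing all cycles. The current master solution then yields an optimum of (1), and the algorithm stops. Unless stated otherwise, an *execution* may break all ties in (2) and (3) arbitrarily.

## 2 Illustration

We apply MMCC(2) to the following program, written as a maximization, with all eight variables in $[0,100]$. Doubling the objective makes the data integer.
$$\begin{array}{rl}
\max & 6x_1+5x_2+2x_3+x_4+\tfrac12x_5\\
\text{s.t.}& 30x_1+10x_2-x_4+1000s_1=40\\
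& 6x_1+5x_2+2x_3+1000s_2=25\\
& -2x_2+3x_3+x_4+1000s_3=0.
\end{array}\tag{4}$$
We start at $x_1=\dots=x_5=0$. We call $1000s_i$ the slack of row $i$ and express prices per unit of slack.

A direction is determined by the change $\mathbf t\in\mathbb R^5$ in the $x$-variables. The pricing problem maximizes its profit, net of prices, divided by its size $\|\mathbf t\|_1+\|\sum_j\mathbf a_jt_j\|_1/1000$.

To certify a choice, take $\boldsymbol\lambda\in\mathbb R^3_+$ such that $\lambda_i$ is at most the price of row $i$ whenever that row has positive slack. Let $g_j$ be the profit of $x_j$ minus $\boldsymbol\lambda^\intercal\mathbf a_j$. The net profit of every feasible direction is then at most $\mathbf g^\intercal\mathbf t$.

**Table 1: The first four pricing problems on (4).**

| Round | Slacks | Prices | $\boldsymbol\lambda$ | $\mathbf g$ | Selected $x_k$ |
|---|---|---|---|---|---|
| 1 | $(40,25,0)$ | $(0,0,0)$ | $(0,0,0)$ | $(6,5,2,1,\frac12)$ | $x_1$ |
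| 1 | $(40,25,0)$ | $(\frac15,0,0)$ | $(\frac15,0,0)$ | $(0,3,2,\frac65,\frac12)$ | $x_2$ |
| 2 | $(0,5,8)$ | $(0,0,0)$ | $(\frac12,0,0)$ | $(-9,0,2,\frac32,\frac12)$ | $x_3$ |
| 2 | $(0,5,8)$ | $(0,1,0)$ | $(0,1,0)$ | $(0,0,0,1,\frac12)$ | $x_4$ |

In each line, the unit direction of $x_k$ is feasible and has net profit $g_k$. Its ratio is $\nu=g_k/(1+\|\mathbf a_k\|_1/1000)$. Since $x_1=0$ cannot decrease, every feasible direction has $g_jt_j\le\frac56g_k|t_j|$ for $j\ne k$. As $\|\mathbf a_j\|_1\le36$, the triangle inequality gives
$$\nu\cdot\text{size}(\mathbf t)\ \ge\ g_k|t_k|+\frac{0.964}{1.036}\,g_k\sum_{j\ne k}|t_j|\ \ge\ \mathbf g^\intercal\mathbf t .$$
The last inequality is strict unless $\mathbf t$ is a non-negative multiple of the selected direction. That direction is thus the unique optimum.

We next check the prices. In round 1, the first master raises $x_1$ by $4/3$ and saturates only row 1, whose price is $1/5$. The second master abandons $x_1$ and raises $x_2$ by 4. In round 2, the first master raises $x_3$ by $5/2$ and saturates only row 2, whose price is 1. The second master abandons $x_3$ and raises $x_4$ by 8. These solutions and prices are unique.

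The slacks are now $(8,5,0)$, one fifth of their initial values, so the two rounds repeat forever. The iterates converge to $(0,5,0,10,0)$, of value 35, and no upper bound is ever reached. Setting $x_5=100$ would give 85.

The direction $x_3$ acts as a *decoy*. It is never part of a move, but it puts a price on row 2. The next pricing problem then returns a poor cycle, which reopens a steep one. The monotonicity of $\mu$, on which the analysis of MMCC rests, is lost.

## 3 Complexity analysis

In (4), the coefficients shrink the slacks. A network has no such coefficients, so for $p\ge3$ we let the master do the division: three cycles that pairwise share three arcs have a half-integral optimal packing. A decoy then restarts the process at half the scale.

### 3.1 Network

Fix $p\ge2$. The network is made of *gates* and *links*. The gates are node-disjoint arcs named
$$T,\ E,\ F,\ G,\ Y,\ B_1,\dots,B_p,\ D_1,\dots,D_p,\ S_1,\dots,S_s,$$
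together with $X$ if $p\ge3$. The $S_i$ are *spare* gates, with $s=3p-6$ if $p\ge3$ and $s=1$ if $p=2$. Gate $Z$ goes from node $Z^-$ to node $Z^+$. It is *open* if its forward residual capacity is positive, and *closed* otherwise.

Table 2 lists cycles as cyclic words, in which $Z$ crosses a gate forward and $\bar Z$ crosses it backward. For each pair of consecutive letters, we add a *link*. This is a directed path, with new interior nodes, from the end of the first crossing to the start of the second. For example, $F\bar Y$ creates the links $F^+\to Y^+$ and $Y^-\to F^-$. A pair shared by several words creates a single link, which happens only in rank 1.

Each spare gate belongs to exactly one *loop*, the one-letter word $S_i$, whose link is $S_i^+\to S_i^-$. Loops serve only to fill rounds up to $p$ cycles.

**Table 2: The listed cycles, where $i=1,\dots,p$.**

| Rank | $p\ge3$ | $p=2$ |
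|---|---|---|
| 1 | $TEB_i\bar Y\bar F\bar X\bar S_1\cdots\bar S_s$ | $TEB_i\bar Y\bar F\bar G\bar S_1$ |
| 2 | $F\bar Y$ and $p-1$ loops | $F\bar Y$ and one loop |
| 3 | $W_1=XY$, $W_2=TY\bar G$, $W_3=TX\bar D_1\cdots\bar D_p$, and $p-3$ loops | $W_1=TY$, $W_2=Y\bar D_1\bar D_2$ |
| 4 | $D_i\bar B_i$ | $D_i\bar B_i$ |
| 5 | $EG$ and $p-2$ loops | $EG$ |
| 6 | $G\bar T$ | $G\bar T$ |

A link has the rank of its word, and a spare gate has the rank of its loop. The rank of any cycle is the highest rank of its links. A *leg* is the part of a listed cycle strictly between one forward gate crossing and the next.

**Costs.** Arc $j$ costs $-1-\gamma_j$, where the *bonus* $\gamma_j$ is an integer specified below.

**Definition 1** *The **excess** of a cycle $W$ with $|W|$ arcs under prices $\boldsymbol\sigma$ is*
$$\mathrm{ex}_{\boldsymbol\sigma}(W)=-|W|-\sum_{j\in W}(d_j+\sigma_j).$$
*We write $\mathrm{ex}(W)$ when $\boldsymbol\sigma=\mathbf 0$.*

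The pricing problem maximizes $\mathrm{ex}_{\boldsymbol\sigma}(W)/|W|$. An arc contributes $\gamma_j$ to $\mathrm{ex}(W)$ when crossed forward and $-2-\gamma_j$ when crossed backward. The profit of $W$ is $|W|+\mathrm{ex}(W)$. All bonuses are zero except the following.

- In ranks 2 to 6, the first arc of a leg with $k$ backward gates has bonus $2+2k$, so the leg contributes 2 to the excess. The two legs of $W_1$ get bonus 3 instead. Let $K$ be the sum of all these bonuses.
- The first arc of each rank 1 link other than $T^+\to E^-$ has bonus $-K$.
- The first arc of $T^+\to E^-$ has the bonus that gives the listed cycles of rank 1 an excess of 1.

**Lengths.** Let $\Gamma=\sum_j|\gamma_j|$, let $q$ be the number of gates and links, and put $M=2pq\Gamma+1$. These numbers do not depend on the link lengths. A link of rank $r$ has $M^r$ arcs, except that the first link of each rank 3 leg is lengthened until the leg has exactly
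$$L=(p+1)M^3+p$$
arcs. Every link of rank $r$ thus has between $M^r$ and $2pM^r$ arcs. Since $q=O(p)$ and $\Gamma=O(p^2)$, the size of the network is polynomial in $p$. We make no attempt to keep it small.

**Capacities.** We describe flows by their open gates.

**Definition 2** *A flow is in **state** $(\tau,\beta,\eta)$ if the forward residual capacities of $T$, of each $B_i$, and of $E$ are $\tau$, $\beta$, and $\eta$, and all other gates are closed. The state is **regular** if $\beta>0$ and*
$$\begin{array}{ll}\tau=(2p+1)\beta,\quad \eta=2p\beta &\text{for } p\ge3,\\ 5\beta<\tau<6\beta,\quad 2\beta<\eta<4\beta &\text{for } p=2.\end{array}$$
*Its **successor** is*
$$(\tau',\beta',\eta')=\begin{cases}\tfrac12(\tau,\beta,\eta)&\text{for }p\ge3,\\ (2\beta,\ 6\beta-\tau,\ \eta-2\beta)&\text{for }p=2.\end{cases}\tag{5}$$

Every regular state satisfies
$$p\beta<\min\{\tau,\eta\},\qquad 0<\eta'=\eta-p\beta<\tau'\le\tau/2,\qquad 0<\beta'<\beta.\tag{6}$$

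Choose a regular state $(\tau_0,\beta_0,\eta_0)$ and let $U=\lceil11p\tau_0\rceil$. The initial forward and backward residual capacities are:

- $(\tau_0,0)$ on $T$, $(\beta_0,0)$ on each $B_i$, and $(\eta_0,0)$ on $E$;
- $(0,U)$ on the other gates;
- $(U,0)$ on the arcs of the links.

Finally, attach at node $T^-$ a directed triangle with two new nodes, arc costs $-1$, and residual capacities $(V,0)$, where $V$ is a positive integer. Its excess is zero, and it shares only one node with the rest of the network.

Each arc is initially usable in exactly one direction. Orienting it that way, with the corresponding residual cost, gives a minimum cost circulation problem started at the zero flow.

### 3.2 Cycles available to the pricing problem

**Proposition 1** *A cycle of positive excess crosses no link backward. If $\boldsymbol\sigma\ge\mathbf 0$ is integer and some residual cycle of rank at most $r$ has $\mathrm{ex}_{\boldsymbol\sigma}>0$, then every optimal cycle in (2) has $\mathrm{ex}_{\boldsymbol\sigma}>0$ and rank at most $r$.*

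**Proof.** An arc followed by its reverse has negative excess. Any other cycle that uses an arc of a link crosses the whole link. If it does so backward, its excess is at most $\Gamma-2M<0$.

The assumed cycle has $\mathrm{ex}_{\boldsymbol\sigma}\ge1$ and at most $2pqM^r$ arcs. A cycle of higher rank has $\mathrm{ex}_{\boldsymbol\sigma}\le\Gamma$ and at least $M^{r+1}$ arcs. Its ratio is smaller because $M>2pq\Gamma$. □

Table 3 describes the five rounds that we intend to follow a regular state. We first determine the candidate cycles in each of its rows.

**Table 3: Open gates and their residual capacities at the start of each round.**

| Round | Open gates |
|---|---|
| 1 | $T$: $\tau$; $E$: $\eta$; each $B_i$: $\beta$ |
| 2 | $T$: $\tau-p\beta$; $E$: $\eta'$; $F$, $Y$, all spares, and $X$ (or $G$ if $p=2$): $p\beta$ |
| 3 | $T$: $\tau-p\beta$; $E$: $\eta'$; $Y$: $2p\beta$; spares of ranks 3 and 5, and $X$ (or $G$ if $p=2$): $p\beta$ |
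| 4 | $G$: $\tau'$; $E$: $\eta'$; each $D_i$: $\beta'$; spares of rank 5: $p\beta$ |
| 5 | $G$: $\tau'$; $E$: $\eta'$; each $B_i$: $\beta'$; spares of rank 5: $p\beta$ |

**Proposition 2** *Let the open gates be those in row $r$ of Table 3, and let $W$ be a residual cycle with $\mathrm{ex}(W)>0$.*

*(a) If $W$ has rank at most $r$, then it is a listed cycle of rank $r$. The only exceptions occur for $r=3$ and $p\ge3$: the two cycles formed by $T$, $X$, $Y$, and three legs of rank 3.*

*(b) If $r=5$ and $W$ has rank 6, then $W=G\bar T$ or $W$ crosses $E$ forward.*

**Proof.** By Proposition 1, links are crossed forward. For $r=1$, the only branching among rank 1 links is the choice of $B_i$, which proves (a). Let $r\ge2$.

Suppose that $W$ uses the link $T^+\to E^-$. It must continue forward through $E$. If $r\in\{2,3\}$, it then takes a link of rank 5, or it reaches some $B_i^-$. In the latter case it leaves by a link of rank 4, since $B_i$ is closed. If $r\in\{4,5\}$, then $T$ is closed, so $W$ enters $T^+$ by the link of rank 6. In all cases, $W$ has rank greater than $r$ and satisfies (b).

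If $W$ avoids that link but uses another link of rank 1, its excess is at most $K-K=0$. We may therefore delete all rank 1 links. For $r\le4$, we also delete the links of rank greater than $r$.

For $r=2$, the remaining links form the node-disjoint listed cycles of rank 2.

For $r\ge3$, gate $F$ is closed, so $F^+$ cannot be entered and $F^-$ cannot be left. We delete both nodes, as well as the closed spares and their loops.

For $r=3$, the gates crossed backward by the legs of the $W_i$ are closed, so these legs must be followed from end to end. If $p=2$, they form only $W_1$ and $W_2$. If $p\ge3$, there is one leg for each ordered pair of distinct gates among $T,X,Y$. They form $W_1,W_2,W_3$ and the two exceptional cycles. The only other cycles are the loops of rank 3.

For $r\ge4$, gates $X$ and $Y$ are also closed. Their heads cannot be entered and their tails cannot be left, so we delete them. The four end nodes of $D_i$ and $B_i$ can now be entered only from each other or, when $i>1$, from $D_{i-1}^-$. A cycle meeting them therefore stays within one index $i$. It equals $D_i\bar B_i$, which is residual only for $r=4$.

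Apart from the loops of rank 5, only the end nodes of $T,E,G$ remain. For $r=4$, the only possible link among them is $G^-\to T^-$, which closes no cycle. For $r=5$, they carry $EG$, $G\bar T$, and, if $p\ge3$, the cycle $G^-\to T^-\to G^-$. The last one has excess zero. □

### 3.3 Infinite number of rounds

**Proposition 3** *Suppose that the initial state and its first $k\ge0$ successors are regular. Every execution of MMCC($p$) then performs at least $5(k+1)$ rounds, and each of the first $k+1$ groups of five rounds replaces the state by its successor.*

**Proof.** We follow five rounds from a regular state $(\tau,\beta,\eta)$. For now, we keep only the forward capacities of the gates in (3). We verify at the end that all other capacities are slack.

All prices below are integer, so Proposition 1 applies. Since $\mathrm{ex}_{\boldsymbol\sigma}\le\mathrm{ex}$, Proposition 2 lists the candidates under any prices. A cycle already in the master has non-negative cost under its optimal prices and is not selected again. A loop shares no arc with the other cycles generated in its round. Once generated, it saturates its spare gate, and its profit becomes the price of that gate. Its position within the round is therefore irrelevant.

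*Round 1.* The candidates are the $p$ listed cycles of rank 1. By (6), gates $T$ and $E$ are never saturated. Each generated cycle carries $\beta$ and puts a price only on its own $B_i$, so the others keep their positive excess. All $p$ cycles are generated, which gives row 2 of Table 3.

*Round 2.* The $p$ candidates are disjoint. All are generated and carry $p\beta$, which gives row 3.

*Round 3, for $p\ge3$.* The capacities of $X,Y,T$ are $p\beta$, $2p\beta$, and $(p+1)\beta$. The profits of $W_1,W_2,W_3$ are $2L+8$, $2L+6$, and $2L+6$. The ratio $\mathrm{ex}(W)/|W|$, multiplied by $L+1$, is 3 for $W_1$, 2 for $W_2$ and $W_3$, and $7/3$ for the exceptional cycles. Apart from the loops, the round proceeds as follows.

1. Cycle $W_1$ is generated and saturates only $X$, so $\sigma_X=2L+8$. Of the five cycles, only $W_2$ keeps a positive excess.
2. Cycle $W_2$ is generated. The optimum is $\theta_1=\theta_2=p\beta$, which leaves $T$ unsaturated. Complementary slackness forces $\sigma_T=0$, $\sigma_Y=2L+6$, and $\sigma_X=2$. Only $W_3$ has a positive excess, namely $4-2=2$.
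3. Cycle $W_3$ is generated. The constraints are
$$\theta_1+\theta_3\le p\beta,\qquad\theta_1+\theta_2\le2p\beta,\qquad\theta_2+\theta_3\le(p+1)\beta.$$
The vectors
$$\boldsymbol\theta=\tfrac{\beta}{2}\,(2p-1,\ 2p+1,\ 1),\qquad(\sigma_X,\sigma_Y,\sigma_T)=(L+4,\ L+4,\ L+2)$$
are positive and satisfy all primal and dual constraints with equality. The constraint matrix is nonsingular, so both are the unique optima. None of the five cycles retains a positive excess.

With the $p-3$ loops, exactly $p$ cycles are generated. Gates $T,X,Y$ close. Gate $G$ opens with capacity $\theta_2=\tau'$, and each $D_i$ opens with capacity $\theta_3=\beta'$. This is row 4.

*Round 3, for $p=2$.* The ratios of $W_1$ and $W_2$ are $3/(L+1)$ and $2/(L+1)$, so $W_1$ comes first. It saturates only $T$, because $\tau-2\beta<4\beta$. Then $W_2$ is generated. Its profit $L+3$ is smaller than the profit $2L+8$ of $W_1$. The unique optimum is thus $\theta_1=\tau-2\beta$ and $\theta_2=6\beta-\tau=\beta'$. Gate $G$ already has capacity $2\beta=\tau'$, so we again obtain row 4.

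*Round 4.* The $p$ disjoint cycles $D_i\bar B_i$ are generated and carry $\beta'$, which gives row 5.

*Round 5.* The $p-2$ loops and the decoy $EG$ are generated first. Since $\eta'<\tau'$, the decoy saturates only $E$. Hence $\sigma_E$ equals its profit $2M^5+6$, which exceeds $\Gamma$. Every cycle crossing $E$ forward now has a negative excess. By Proposition 2, the last cycle generated is $G\bar T$.

This cycle competes with the decoy for $G$, and its profit exceeds $2M^6$. The unique optimum of the master sends $\tau'$ on $G\bar T$ and nothing on the decoy. The new state is $(\tau',\beta',\eta')$.

*Other capacities.* Gates $B_i$ and $T$ are crossed backward only when closed. Their backward capacities are then $\beta_0>\beta'$ and $\tau_0>\tau'$. Every other omitted capacity used by a generated cycle starts at $U$. Each generated cycle contains a forward gate of capacity at most $\tau$, so every master solution has $\sum_i\theta_i\le p\tau$. Since $\tau$ at least halves every five rounds, the cumulative use of any capacity is at most $10p\tau_0<U$. The omitted constraints are thus slack and have price zero. □

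**Theorem 1** *For every $p\ge3$ and $\varepsilon\in(0,1)$, there is a minimum cost circulation problem with integer costs and capacities, and a number of arcs polynomial in $p$, with the following property. Every execution of MMCC($p$) from the zero flow is infinite, and its iterates converge to a flow $\bar{\mathbf x}$ with $\varepsilon z^\star<\mathbf c^\intercal\bar{\mathbf x}<0$.*

**Proof.** Take the initial state $(2p+1,1,2p)$. All its successors are regular, so the execution is infinite by Proposition 3. The moves decrease geometrically, hence the iterates converge. The attached triangle never receives flow, and the limit does not depend on $V$. Since $z^\star\le-3V$, it suffices to take $V$ large. □

**Theorem 2** *There is a fixed network with fixed integer costs on which MMCC(2), started from the zero flow, behaves as follows.*

*(a) For suitable capacities in $\mathbb Z[\sqrt7]$, every execution is infinite and converges to a non-optimal flow.*

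*(b) For every sufficiently large integer $Q$, there are integer capacities of magnitude $O(Q)$ for which every execution takes $\Omega(\log Q)$ rounds. In particular, MMCC(2) is not strongly polynomial on networks.*

**Proof.** Take $V=1$. The state $\mathbf v=(9+3\sqrt7,\ 3,\ 4+2\sqrt7)$ is regular, and its successor is $\rho\mathbf v$ with $\rho=3-\sqrt7$. Part (a) follows as in Theorem 1.

For (b), start from $Q\mathbf v$ rounded to integers. The linear map (5) has $\ell_\infty$-norm 7, so the $k$-th successor lies within $7^k$ of $Q\rho^k\mathbf v$. Regular states form an open cone. There is thus a constant $\delta>0$ such that this successor is regular whenever $7^k\le\delta Q\rho^k$. Proposition 3 applies with $k=\Omega(\log Q)$. □

## 4 Comparisons and implementation issues

The value 3 in Theorem 1 cannot be lowered.

**Proposition 4** *On a network with integer capacities and an integer initial flow, MMCC(2) terminates if the master returns basic solutions.*

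**Proof.** A 0–1 matrix with at most two columns is totally unimodular, so all iterates are integer. There are finitely many integer feasible flows, and the cost strictly decreases. □

Two cycles are also safe for the maximum flow problem on a network $(N,A)$. We model it with zero costs and a return arc of cost $-1$ whose capacity exceeds the maximum flow value. The final counting argument below is that of Edmonds and Karp (1972).

**Proposition 5** *If the master returns basic dual solutions, MMCC(2) solves the maximum flow problem with real capacities in $O(|N||A|)$ rounds.*

**Proof.** Negative cycles correspond to augmenting paths. The first path $P_1$ of a round is a shortest one. A basic dual solution puts price 1 on a single bottleneck arc $e$ of $P_1$. Unless the algorithm stops, $P_2$ is therefore a shortest path avoiding $e$.

We claim that an arc of $P_1$ leaves the residual network. Path $P_2$ does not use the reverse of $e$. Otherwise, canceling this pair in $P_1+P_2$ would leave two paths avoiding $e$, of total length less than $2|P_2|$. So $e$ disappears if $\theta_1=r_e$. If $\theta_1<r_e$, optimality of the master implies that an arc common to both paths is saturated, and that arc disappears.

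Let $P$ be an augmenting path after the round, and let $k$ of its arcs be new. Each new arc reverses an arc of $P_1$ or $P_2$. Canceling these $k$ pairs in $P_1+P_2+P$ leaves an integer flow of value 3 on the old residual arcs, which uses $e$ at most twice. It contains three paths, one of which avoids $e$. Hence
$$|P_1|+|P_2|+|P|-2k\ \ge\ 2|P_1|+|P_2|,$$
that is, $|P|\ge|P_1|+2k$.

The source–sink distance therefore never decreases. While it stays constant, the set of arcs on shortest paths strictly shrinks. This allows $O(|A|)$ rounds for each of fewer than $|N|$ distances. □

For general $p$, a guarantee can be recovered with the admissibility rule of Cancel-and-Tighten (Goldberg and Tarjan, 1989). Given $\boldsymbol\pi$, let $\bar d_j=d_j-\boldsymbol\pi^\intercal\mathbf k_j$. Costs and reduced costs agree on cycles. An optimal dual vector of (2) with $\boldsymbol\sigma=\mathbf 0$ satisfies $\bar d_j\ge\mu(\mathbf x)$ on $J(\mathbf x)$, with equality on the optimal cycle.

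The *guarded* algorithm keeps a reference vector $\boldsymbol\pi$ and modifies each round as follows.

- The first pricing problem is unchanged, and it alone can certify optimality.
- A new *phase* starts in the first round, and whenever the first cycle uses a variable with $\bar d_j\ge0$. The optimal dual vector of that pricing problem then becomes the reference.
- The other pricing problems use only variables with $\bar d_j<0$. The round ends early if one of them has no solution of negative value.

Let $\Delta\ge2$ be an integer such that, in every residual problem, each positive entry of a cycle with $\sum_jy_j=1$ is at least $1/\Delta$. The parameter of Gauthier and Desrosiers (2021) has this property, and $\Delta=|N|$ works on networks. The next proof follows their analysis and that of Goldberg and Tarjan. We include it to check that the master does not disturb it.

**Theorem 3** *For every $p$, guarded MMCC($p$) solves (1) in $O(n^2\Delta\log\Delta)$ rounds.*

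**Proof.** Let $\epsilon_i=-\mu(\mathbf x)$ at the start of phase $i$. During the phase, only variables of negative reduced cost are used. New residual variables thus have positive reduced cost, and all residual reduced costs remain at least $-\epsilon_i$.

An optimal master solution saturates some variable of the first cycle. Its reverse is unused, so this variable leaves the residual problem. At most $n$ variables have negative reduced cost, hence a phase has at most $n$ rounds. The cycle that opens the next phase puts weight at least $1/\Delta$ on a non-negative reduced cost. Therefore $\epsilon_{i+1}\le(1-1/\Delta)\epsilon_i$.

Let $\ell=\lceil\Delta\ln(2\Delta)\rceil$ and suppose that phase $i+\ell$ starts at $\mathbf x$. Put $\epsilon=\epsilon_{i+\ell}\le\epsilon_i/(2\Delta)$, and use the reference vector of that phase. The first cycle of phase $i$ has mean reduced cost $-\epsilon_i$, so it contains a variable $f$ with $\bar d_f\le-2\Delta\epsilon$. In particular, $f\notin J(\mathbf x)$.

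Suppose that $f\in J(\mathbf x')$ at the start $\mathbf x'$ of a later phase. Write $\mathbf x-\mathbf x'$ in the residual variables of $\mathbf x'$, using one direction per variable, and decompose it into cycles. Some normalized cycle $\mathbf y$ contains $f$. Its reverse is residual at $\mathbf x$, so all its reduced costs are at most $\epsilon$. Thus
$$\mathbf d^\intercal\mathbf y\le-2\Delta\epsilon\,y_f+\epsilon(1-y_f)<-\epsilon\le\mu(\mathbf x'),$$
a contradiction. Every $\ell$ phases, one more of the $2n$ variables is therefore absent at all later phase starts. There are $O(n\ell)$ phases. □

Table 4 summarizes the results. An entry "can fail" means that some instance forces an infinite execution with a non-optimal limit.

**Table 4: Behavior according to the number of cycles per round.**

| Algorithm | Networks, integer data | Networks, real capacities | Linear programs, integer data |
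|---|---|---|---|
| $p=1$ | strongly polynomial | strongly polynomial | $O(n^2\Delta\log\Delta)$ rounds |
| $p=2$ | finite with basic master solutions, not strongly polynomial | can fail | can fail |
| fixed $p\ge3$ | can fail | can fail | can fail |
| guarded, any $p$ | strongly polynomial number of rounds | strongly polynomial number of rounds | $O(n^2\Delta\log\Delta)$ rounds |

The examples rely on discarding the cycles between rounds and on keeping non-basic iterates. Moving after each round to a vertex of no greater cost would also ensure termination, because no vertex could repeat. That argument bounds the number of rounds only by the number of vertices.

## 5 Conclusion

Cycle canceling and Dantzig–Wolfe decomposition are both finite, but their combination with a fixed number $p\ge2$ of cycles per residual problem need not converge to an optimum. Two cycles suffice to defeat it on linear programs with integer data, and three suffice on integer networks. Restricting the additional cycles by a reference dual vector restores the iteration bound of MMCC.

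Two questions remain open. We do not know whether MMCC(2) with basic master solutions is weakly polynomial on integer networks. We also do not know whether MMCC($p$) can fail on maximum flow problems for some $p\ge3$.
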